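# Hard Capacities, Arbitrary Networks: Distributed Metric Facility Location in $\tilde O(D+\sqrt N)$ Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study metric facility location with *hard capacities* in the *CONGEST* model. The network is an arbitrary connected undirected graph with $N$ nodes and hop-diameter $D$, and connection costs are its shortest-path distances. Input numbers are polynomially bounded integers, and demand may be split. For every constant $\delta>0$, we give a randomized $(35+\delta)$-approximation that violates no capacity and runs in $\tilde O(D+\sqrt N)$ rounds. It outputs the open facilities and a flow that serves the clients. In the worst case, this number of rounds is optimal up to polylogarithmic factors. The algorithm also runs on a PRAM with near-linear work and polylogarithmic depth, and in polylogarithmically many rounds on the complete bipartite networks of Pandit and Pemmaraju (*PODC 2009*). As a tool, we obtain a $(1+\varepsilon)$-approximation within the same bounds for routing supplies to capacitated sinks, for any $\varepsilon\ge1/\operatorname{polylog}N$.

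**Keywords:** Facility Location, Hard Capacities, Approximation Algorithms, Bounded Message Size, Transshipment.

## 1. INTRODUCTION

How much communication does a network need in order to decide where to place its servers? Moscibroda and Wattenhofer [20] studied this question through the facility location problem. Pandit and Pemmaraju [22] then showed that the metric case has a 7-approximation in a logarithmic number of rounds. They were guided by the expectation that, when diameter is no obstacle, a few rounds of short messages should recover the guarantees of sequential algorithms. In their setting every client is adjacent to every facility, all connection costs are given explicitly, and a facility can serve any number of clients. We show that a constant factor survives the removal of all three assumptions, in essentially the time needed to approximate a single distance.

The input to *capacitated facility location* is a connected undirected graph $G=(V,E)$ with edge lengths $c_e$. Node $v$ holds $n_v\ge0$ clients, and $n=\sum_v n_v\geq 1$. Each node $i$ of a set $F\subseteq V$ is a facility with opening cost $f_i$ and capacity $u_i$, where $\sum_i u_i\ge n$. All numbers are integers bounded by a polynomial in $N=|V|$, and $c_e,f_i,u_i$ are positive. A solution consists of a set $S\subseteq F$ and a flow that carries all clients to $S$, delivering at most $u_i$ to facility $i$. Its cost is $f(S)=\sum_{i\in S}f_i$ plus the cost of the flow. Edges are uncapacitated. The flow may be fractional. By integrality of minimum-cost flows, $S$ then also admits an integral assignment of no greater cost.

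Earlier fast algorithms concern the uncapacitated problem. Constant factors are known in sublogarithmic time on cliques and complete bipartite networks [9, 11, 12], and in polylogarithmic parallel depth for explicit metrics [7]. Shortest-path metrics have been treated sequentially [26] and in the $k$-machine model [3].

Hard capacities change the problem considerably. The standard linear program, on which the primal-dual method of Jain and Vazirani [13] rests, acquires an unbounded integrality gap. Sequential constant factors come from two sources. The first is local search [15, 21], which achieves $5+\varepsilon$ [4] by making one move at a time. The second is a stronger relaxation combined with the ellipsoid method [1, 14]. In the distributed setting, Kuhn and Moscibroda [16] showed that hard capacities make the related dominating set problem non-local, and they recovered locality by violating capacities.

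**Our results.** We use the synchronous *CONGEST* model on $G$. Initially each node knows its own data and its incident edges, and each edge carries $O(\log N)$ bits per round. At the end, each node knows whether it is open and knows the flow on its edges. We write $D$ for the hop-diameter, and $\tilde O$ hides polylogarithmic factors in $N$. Our algorithms succeed with high probability (w.h.p.).

1. Capacitated facility location has a $(35+\delta)$-approximation in $\tilde O(D+\sqrt N)$ rounds, and with $\tilde O(|E|)$ work and polylogarithmic depth on a PRAM (Theorem 12). On complete bipartite networks it takes polylogarithmically many rounds (Corollary 13).
2. Routing supplies to capacitated sinks has a $(1+\varepsilon)$-approximation within the same bounds, for $\varepsilon\ge 1/\operatorname{polylog}N$ (Theorem 5).
3. Both terms of the round bound are necessary for any polynomially bounded approximation factor (Theorem 14). This is a simple consequence of [8].

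We know of no published constant-factor algorithm for general hard capacities that runs in a sublinear number of rounds, in polylogarithmic depth, or in near-linear sequential time. The second result extends the transshipment algorithms of [2, 6, 17, 23, 25], which require the amount received by each sink to be specified in advance. The usual reduction through a dummy node does not work in an undirected graph, because the dummy creates shortcuts.

The assignment algorithm follows Sherman's boosting approach [25], in a multiplicative-weights form similar to Zuzic's [28]. It uses a one-sided version of the cluster-based routing of Rozhoň et al. [23]. The facility location algorithm is a local search that makes many moves at once. It borrows the per-unit charge $f_i/u_i$ from the treatment of soft capacities in [13], cost-proportional sampling from Meyerson [18], and the idea of passing load along a sorted list of facilities from Pál, Tardos and Wexler [21]. Like the $k$-round algorithm of [22], it uses sampling where one might expect a maximal independent set. The main new ingredients are two procedures that find large sets of compatible moves using only shortest paths and approximate flows.

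## 2. THE ASSIGNMENT ALGORITHM

Throughout, $L=\lceil\log N\rceil$ and $d$ is the shortest-path metric. This section treats the case in which the open facilities are given.

### 2.1 Background

For a flow $x$, let $\partial x$ be its vector of net outflows, and let $c(x)=\sum_e c_e|x_e|$. For a vector $b$ with sum zero, let $\|b\|$ be the least cost of a flow with $\partial x=b$. This is a norm. Write $b=b^+-b^-$ for the decomposition into positive and negative parts. When $\sum_v b_v\le0$, define
$$T(b)=\min\{c(x):\partial x\ge b\}.$$
Deleting surplus paths from a path decomposition shows that $T(b)$ is the least cost of shipping the supplies $b^+$ into the capacities $b^-$.

We use the following known results. Part (A) is standard [10]. Parts (B) and (C) are due to Rozhoň et al. [23]; see also [6, 24]. Part (B) asks for a shortest-path tree and potential from one virtual source.

**FACT.** *For polynomially bounded integer data and $\varepsilon\ge L^{-O(1)}$, each task below takes $\tilde O(D+\sqrt N)$ rounds, or $\tilde O(|E|)$ work and polylogarithmic depth.*

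*(A) Given a subgraph and a value at each node, compute the sum or minimum over each component.*

*(B) Given offsets $o_z\in[0,\infty]$, not all infinite, let $d_o(v)=\min_z(o_z+d(z,v))$. Compute a rooted spanning forest in which each $v$ knows its root $z$ and its tree distance $r_v$ to $z$, with $o_z+r_v\le(1+\varepsilon)d_o(v)$. Also compute $\sigma$ with $d_o/(1+\varepsilon)\le\sigma\le d_o$ and $|\sigma(u)-\sigma(v)|\le c_{uv}$ on every edge.*

*(C) Given $b$ with sum zero, compute a flow with $\partial x=b$ and $c(x)\le(1+\varepsilon)\|b\|$.*

A *step* is one such task, or one exchange of messages between neighbors. To *grow a forest from $Z$* is to run (B) with offset 0 on $Z$ and $\infty$ elsewhere. To *fill greedily* is to place a given amount into given capacities in order of a key, breaking ties by ID. Binary search on the key does this in all components of a subgraph at once, in $L^{O(1)}$ steps.

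Inputs that are multiples of $N^{-O(1)}$ are handled by scaling. We describe the iteration of Section 2.4 in real arithmetic. Keeping $L^{O(1)}$ bits, and rounding its output to multiples of $N^{-O(1)}$, changes the bounds negligibly. Feasibility is unaffected, because the subsequent repair is exact.

### 2.2 Overview of Algorithm

---
**Algorithm 1** Assignment overview

1. **Initialization phase.** Build a hierarchy of clusters. It defines a convex penalty $P(b)\ge T(b)$.
2. **Primal-Dual phase.** Find a flow whose cost, plus a large multiple of the penalty for what it leaves unrouted, is close to $T(b)$.
3. **Repair phase.** Apply a crude algorithm twice, first to route the remainder and then to withdraw surplus flow.
---

### 2.3 Initialization Phase

**LEMMA 1.** *There are $\Lambda,K,H=O(L)$ such that, with $\Delta_k=\Lambda^k$, the following can be built w.h.p. in $L^{O(1)}$ steps. Each level $k=0,\dots,H$ has at most $K$ partitions of $V$ into connected clusters of $d$-diameter at most $\Delta_k$. Each partition has a weight function $q:V\to[0,1]$. Level 0 has only the partition into singletons, level $H$ has only $\{V\}$, and both have $q\equiv1$. At each level $k$:*

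*(a) Every node has weight 1 in some partition.*

*(b) If edge $uv$ lies inside a cluster, then $|q(u)-q(v)|\le c_{uv}/\Delta_{k-1}$. Otherwise $q(u),q(v)\le c_{uv}/\Delta_{k-1}$.*

*(c) If $q(v)>0$, the cluster of $v$ contains all nodes within distance $\Delta_{k-1}$ of $v$.*

PROOF. Choose $H$ so that $\Delta_H$ exceeds all distances. Fix $0<k<H$ and put $\Delta=\Delta_{k-1}$. We use the random shifts of Miller, Peng and Xu [19]. Each node $z$ draws an exponential variable $\xi_z$ of mean $16\Delta$. W.h.p. all of these are at most an integer $B=O(L\Delta)$. Run (B) with $o_z=\lceil B-\xi_z\rceil$ and accuracy $\Delta/B$, and take the trees as clusters. Since $d_o\le B$, the additive error is at most $\Delta$. The clusters have diameter at most $4B$, which is at most $\Lambda\Delta$ for a suitable $\Lambda$.

Fix $v$. By memorylessness, the two smallest values of $d(z,v)-\xi_z$ differ by more than $8\Delta$ with probability at least $e^{-1/2}>1/2$. In that case, at every node within $3\Delta$ of $v$, the same root beats all others by more than $\Delta$, even after rounding. All these nodes therefore lie in one cluster. Over $K=\Theta(L)$ independent partitions, w.h.p. this happens at least once for every $v$.

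For each partition, run (B) again with accuracy $1/2$. This time let $o_z$ be the length of the shortest edge from $z$ to another cluster. Then $d_o(v)$ is the distance from $v$ to the outside of its cluster. Let $q$ be $\sigma/\Delta-1$ truncated to $[0,1]$, or $q\equiv1$ if there is only one cluster. Property (a) holds because $d_o(v)>3\Delta$ gives $\sigma(v)>2\Delta$. Properties (b) and (c) follow from the edge condition on $\sigma$ and from $\sigma\le d_o$. $\square$

Normalizing the weights of $v$ gives a probability distribution $p_k(v,\cdot)$ on the level-$k$ clusters that contain $v$. Clusters of different partitions are treated as distinct. By (a), normalization at most doubles $\ell_1$ distances, so (b) gives
$$\sum_z|p_k(u,z)-p_k(v,z)|\le 4Kc_{uv}/\Delta_{k-1}. \tag{1}$$
For clusters $z$ at level $k-1$ and $z'$ at level $k$, define
$$b_{zz'}=\sum_v b_v\,p_{k-1}(v,z)\,p_k(v,z'),\qquad P(b)=\sum_{k=1}^H2\Delta_k\sum_{z,z'}(b_{zz'})^+ .$$

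**LEMMA 2.** *If $\sum_vb_v\le0$, then $P(b)\ge T(b)$. In $L^{O(1)}$ steps we can compute $\psi\ge0$ with $\psi\cdot b=P(b)$ and $|\psi(u)-\psi(v)|\le16HK\Lambda^2c_{uv}$ on every edge.*

PROOF. By (c), a product $p_{k-1}(v,z)p_k(v,z')$ is nonzero only if $z\subseteq z'$. Represent each cluster by one of its nodes, and send the signed amount $b_{zz'}$ from $z$ up to $z'$. This move covers distance at most $\Delta_k$.

In the resulting flow on clusters, the singleton $\{v\}$ has net outflow $b_v$, intermediate clusters are balanced, and the top cluster has net outflow $-\sum_vb_v\ge0$. Decompose the flow into paths and keep those that start at level 0. They ship $b^+$ into $b^-$. Each crosses between levels $k-1$ and $k$ equally often in the two directions, and the total upward flow there is $\sum(b_{zz'})^+$. Their cost is thus at most $P(b)$.

Let $\psi(v)$ be the sum of $2\Delta_k\,p_{k-1}(v,z)p_k(v,z')$ over all $k$ and all pairs with $b_{zz'}>0$. Then $\psi\cdot b=P(b)$. Applying (1) to both factors gives the edge bound. For a fixed pair of partitions, each $z$ lies in at most one $z'$, so one aggregation computes all of their values $b_{zz'}$. $\square$

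### 2.4 The Primal-Dual Phase

Put $\alpha=8HK\Lambda^2$ and $W(x)=c(x)+\alpha P(b-\partial x)$.

**LEMMA 3.** *For integer $b$ with $\sum_v b_v\le0$, and $L^{-O(1)}\le\xi\le1$, a flow with $W(x)\le(1+\xi)T(b)$ can be computed in $L^{O(1)}$ steps.*

PROOF. Write $T=T(b)$. If $b\le0$, the zero flow works, so assume $T\ge1$. Replace each edge by two opposite arcs with nonnegative flows, and let $w_e=c_ex_e$. Start with $w_e=1/(2|E|)$ on every arc.

In each iteration, let $\psi$ be $\alpha$ times the vector that Lemma 2 gives for $b-\partial x$. For each arc $e=(u,v)$, set
$$\kappa_e=\frac{\psi(u)-\psi(v)}{c_e}-1,\qquad w_e\leftarrow w_e(1+\nu\kappa_e).$$
Here $|\kappa_e|\le\beta:=1+2\alpha^2$, and $\nu=\xi/(2\beta^2)$.

Before the update, $W(x)=\psi\cdot b-w\cdot\kappa$. Let $x^\circ$ be an optimal flow, with weights $w^\circ$. Since $\psi\ge0$ and $\partial x^\circ\ge b$, we have $\psi\cdot b\le\psi\cdot\partial x^\circ=T+w^\circ\cdot\kappa$. Hence
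$$W(x)-T\le(w^\circ-w)\cdot\kappa .$$

Run $I$ iterations, and let $w'$ be the final weights. Summing over the iterations gives $\nu\sum w\cdot\kappa=\sum_ew'_e-1$. From $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\nu\sum\kappa_e\le\ln(2|E|w'_e)+I\nu^2\beta^2$ for each arc. Also $w^\circ_e\ln(w'_e/w^\circ_e)\le w'_e$. Together these give
$$\nu\sum\big(W(x)-T\big)\le T\ln(2|E|T)+1+I\nu^2\beta^2T .$$
For a suitable $I=O(L/(\nu\xi))$, the best iterate satisfies the claim. Cancelling flow on opposite arcs can only lower its cost. $\square$

### 2.5 The Repair Phase

The crude algorithm is greedy matching in a random hierarchical partition, in the manner of Bartal [5].

**LEMMA 4.** *Given $b$ with $\sum_vb_v\le0$, in $L^{O(1)}$ steps we can find $s$ with $0\le s\le b^-$ and $\sum_v(b_v+s_v)=0$, such that w.h.p. $\|b+s\|\le\alpha T(b)$.*

PROOF. Draw $\tau$ uniformly from $(0,1)$. At each level, a node chooses its cluster in the first partition where its weight exceeds $\tau$. By (b), the ends of an edge $e$ choose differently at level $k$ with probability at most $Kc_e/\Delta_{k-1}$.

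Let $\mathcal X_k$ be the set of components that remain after deleting every edge whose ends choose differently at some level $k'\ge k$. These partitions are nested. The parts of $\mathcal X_k$ have diameter at most $\Delta_k$, and $e$ joins two parts with probability at most $2Kc_e/\Delta_{k-1}$.

For $k=1,\dots,H$, cancel remaining supply against remaining capacity in each part of $\mathcal X_k$, by greedy filling, until one of the two is exhausted. Let $s$ be the capacity left at the end. The amount cancelled at level $k$ is at most $\sum_{X\in\mathcal X_{k-1}}b(X)^+$. An optimal flow sends at least this much between parts of $\mathcal X_{k-1}$. Therefore
$$\mathbb E\|b+s\|\le\sum_{k=1}^H\Delta_k\cdot\frac{2K}{\Delta_{k-2}}\,T(b)=\frac\alpha4\,T(b).$$
Repeat $O(L)$ times, estimate each cost within a factor 2 using (C), and keep the best result. $\square$

### 2.6 Analysis

**Theorem 5.** *Let $b$ be a polynomially bounded integer vector with $\sum_vb_v\le0$, and let $L^{-O(1)}\le\varepsilon\le1$. In $L^{O(1)}$ steps we can compute, w.h.p., loads $0\le y\le b^-$ and a flow with $\partial x=b^+-y$ and cost at most $(1+\varepsilon)T(b)$.*

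PROOF. Take $x$ from Lemma 3, and apply Lemma 4 to $b-\partial x$ to obtain $s\ge0$. The vector $h=b+s$ has sum zero. By Lemma 2,
$$\|h\|\le c(x)+\alpha T(b-\partial x)\le(1+\xi)T(b).$$
Since $h\ge b$, we have $h^-\le b^-$, and the surplus $e=h^+-b^+$ is nonnegative.

Split an optimal flow for $h$ into paths that carry $b^+$ and paths that carry $e$. The former cost at least $T(b)$, so $T(e-h^-)\le\xi T(b)$. Lemma 4, applied to $e-h^-$, gives $0\le y\le h^-$ with $\|e-h^-+y\|\le\alpha\xi T(b)$. Since $b^+-y=h-(e-h^-+y)$,
$$\|b^+-y\|\le(1+\xi+\alpha\xi)T(b).$$
Take $\xi=\varepsilon/(3+3\alpha)$, and route $b^+-y$ using (C) with accuracy $\varepsilon/3$. $\square$

A sink may also charge a positive *surcharge* per unit received. We model it as a pendant node, simulated by its neighbor, whose edge has that length.

## 3. THE FACILITY LOCATION ALGORITHM

Scale all costs by a large polynomial, and round each $f_i$ up to a multiple of $u_i$. This changes the approximation factor negligibly and makes $a_i=f_i/u_i$ a positive integer. Let $g(S)$ be the least cost of serving all clients from $S$ when facility $i$ has surcharge $a_i$. We minimize
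$$\operatorname{val}(S)=f(S)+g(S),$$
which is an upper bound on the true cost. The surcharges allow the opening cost of any well-filled facility to be charged to $g(S)$.

The algorithm stores a set $S$, together with a flow $x$ and loads $\ell_i$ computed by Theorem 5. Put
$$\Gamma_1=c(x),\qquad\Gamma_2=\sum_i a_i\ell_i,\qquad\Gamma=\Gamma_1+\Gamma_2,\qquad\Phi=f(S)+\Gamma .$$
Thus $g(S)\le\Gamma\le(1+\varepsilon)g(S)$ and $OPT\le\Phi$. The *saving* of a candidate set $S'$ is $\Phi-\operatorname{val}(S')$.

---
**Algorithm 2** Facility location

1. Set $S\leftarrow F$ and compute its flow.
2. Repeat $L^{O(1)}$ times:
   - Run the Opening Phase and the Closing Phase to obtain candidate sets.
   - Compute a flow for each candidate. Adopt the best candidate if this lowers $\Phi$.
---

We use a small constant $\eta$, a negative power of two that depends on $\delta$. Terms written $O(\eta)$ hide absolute constants. Other hidden constants may depend on $\eta$. The accuracy $\varepsilon=L^{-O(1)}$ is chosen last.

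Fix an optimal solution with open set $S^*$, flow $x^*$ and loads $\ell^*$, and put $C^*=c(x^*)$. Decompose $x^*-x$ into weighted paths, discarding cycles. We call these the *difference paths*. Weight $(\ell_v-\ell^*_v)^+$ starts at $v$, and weight $(\ell^*_v-\ell_v)^+$ ends there. The total weight on edge $e$ is at most $|x_e|+|x^*_e|$.

### 3.1 The Opening Phase

#### 3.1.1 Motivation

We would like to offer closed facilities to the assignment algorithm at a per-unit price. It might, however, use a small fraction of an expensive facility. We therefore group facilities of similar cost into *blocks*, in each of which only one facility needs to be partly filled. The block then has to justify the cost of that one facility. To measure its usefulness, we sample the blocks sparsely, raise their prices together, and record how much load each retains. This is a discrete form of Aumann–Shapley pricing.

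#### 3.1.2 The Opening Algorithm

Let $\mu(v)=\sum_{e\ni v}c_e|x_e|+a_v\ell_v$, where the last term is zero outside $S$. Then $\Gamma\le\mu(V)\le2\Gamma$.

Let $\zeta$ be the largest power of two not exceeding $\varepsilon/n$. Define prices $\theta_k=\zeta((1+\eta)^k-1)$ for $k=0,\dots,J$. Here $J=O(L)$ is chosen so that $\theta_J$ exceeds the largest distance plus $\max_ia_i$.

---
**Algorithm 3** Opening Phase

1. Divide the closed facilities with $f_t\le\Gamma$ into classes $f/(1+\eta)<f_t\le f$.
2. For each class, put each node $v$ into a set $Z$ independently with probability $\min\{1,\lambda\mu(v)/f\}$, where $\lambda=\Theta(L/\eta)$. Grow a forest from $Z$ with accuracy $\eta$. The facilities of the class in one tree form a block $z$, with *overhead* $\omega_z=f$. Let $r_t$ be the tree distance from $t$ to its root.
3. To *offer* a block at price $\theta$, add each of its facilities $t$ to the sinks of $S$, with capacity $u_t$ and surcharge $2a_t+2r_t+\theta$.
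4. Put each block into a set $R$ independently with probability $\gamma=\Theta(L^{-2})$.
5. For each $k<J$, offer $R$ at price $\theta_k$ and apply Theorem 5. Let $y^k_z$ be the load of block $z$. Its *credit* is $\pi_z=\sum_{k<J}(\theta_{k+1}-\theta_k)y_z^k$.
6. Offer only $A=\{z\in R:\pi_z>(1+\eta)\omega_z\}$, at price 0, and apply Theorem 5. Redistribute the load of each block greedily by the key $2a_t+r_t$. The candidate is $S$ together with the facilities that receive load.
---

#### 3.1.3 Analysis

Each class has $O(\lambda\Gamma/f)$ roots w.h.p., so the total overhead is $\omega_{\rm all}=O(L^2\Gamma)$. We choose $\gamma$ so that $\gamma\omega_{\rm all}\le\eta\Gamma$.

For a vector $\theta$ of block prices, let $G(\theta)$ be the optimal assignment cost. Since $S$ alone has enough capacity, pricing a block at $\theta_J$ is equivalent to withdrawing it. Let $h(B)$ be the amount by which the optimum falls below $g(S)$ when exactly the blocks of $B$ are offered, at price 0. The function $h$ is monotone, and $h(\emptyset)=0$.

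**LEMMA 6.** *Suppose $\Gamma\ge OPT$, and let $X$ be the set of blocks that meet $S^*$. Then w.h.p.*
$$h(X)-\omega(X)\ge g(S)-(3+O(\eta))\,OPT .$$

PROOF. Every $t\in S^*\setminus S$ belongs to a block. Let $\rho_t=d(t,Z)$, where $Z$ is the set for its class, and let $B_t=\{v:d(t,v)<\rho_t\}$. W.h.p., the smallest closed ball around $t$ with $\mu$-measure above $\eta f_t$ meets $Z$. Hence $\mu(B_t)\le\eta f_t$.

Start from $x^*$. Apart from the terms $2r_t$, its cost with $X$ offered is at most $C^*+2f(S^*)$. The entire load of $t\in S^*\setminus S$ arrives along difference paths. For such a path $Q$, from $s$ to $t$, we have two options. We may leave its weight at $t$ and pay $2r_t$ per unit. Or we may return it to $s$ and pay $c(Q)+a_s$ per unit, where $c(Q)$ is the length of $Q$. Returning never raises the load of $s$ above $\ell_s$. The cheaper option costs at most $2(1+\eta)$ times
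$$\min\{\rho_t,\ c(Q)+a_s\}\ \le\sum_{e\in Q,\ e\text{ touches }B_t}c_e+a_s\cdot[s\in B_t].$$
To see this inequality, note that either $Q$ stays inside $B_t$, or its final segment from outside $B_t$ has length at least $\rho_t$.

Now sum the right side over the paths, with their weights. On each edge, split the path weights into a part totalling at most $|x^*_e|$ and a part totalling at most $|x_e|$. The first parts contribute at most $C^*$ altogether. For each fixed $t$, the second parts and the terms $a_s$ contribute at most $\mu(B_t)\le\eta f_t$. Hence
$$g(S)-h(X)\le C^*+2f(S^*)+2(1+\eta)\big(C^*+\eta f(S^*)\big).$$
Finally, $\omega(X)\le(1+\eta)f(S^*)$. $\square$

**LEMMA 7.** *The function $h$ is submodular. For every $B\subseteq R$,*
$$h(R)-h(R\setminus B)-J\varepsilon\Gamma\ \le\ \pi(B)\ \le\ (1+\eta)\big(h(B)+J\varepsilon\Gamma\big).$$

PROOF. We first apply a standard lattice argument [27]. If sink $t$ has total surcharge $s_t$, linear programming duality gives
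$$G=\max_\psi\Big(\sum_vn_v\psi(v)-\sum_tu_t(\psi(t)-s_t)^+\Big),$$
where $\psi$ ranges over the 1-Lipschitz functions on $V$. These functions are closed under pointwise maximum and minimum. By convexity, all reals $p,p',s,s'$ satisfy
$$(p\vee p'-s\vee s')^++(p\wedge p'-s\wedge s')^+\le(p-s)^++(p'-s')^+ .$$
Taking the maximum and minimum of optimal duals for $\theta$ and $\theta'$, we obtain
$$G(\theta\vee\theta')+G(\theta\wedge\theta')\ge G(\theta)+G(\theta'). \tag{2}$$
In particular, $h$ is submodular.

Write $G(p,p')$ for the optimum with price $p$ on $B$, price $p'$ on $R\setminus B$, and all other blocks withdrawn. By (2), the effect of raising $p$ is nondecreasing in $p'$. The solution computed at price $\theta_k$ remains feasible when prices change, so
$$G(p,\theta_k)\le G(\theta_k,\theta_k)+\varepsilon\Gamma+(p-\theta_k)\,y^k(B).$$
Take $p=\theta_{k+1}$ and then $p=\theta_{k-1}$, and use (2):
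$$(\theta_{k+1}-\theta_k)\,y^k(B)\ge G(\theta_{k+1},0)-G(\theta_k,0)-\varepsilon\Gamma,$$
$$(\theta_k-\theta_{k-1})\,y^k(B)\le G(\theta_k,\theta_J)-G(\theta_{k-1},\theta_J)+\varepsilon\Gamma .$$
The first inequality telescopes to the lower bound. For the upper bound, sum the second over $k\ge1$. Consecutive price increments have ratio $1+\eta$, and the term $k=0$ of $\pi(B)$ is at most $\zeta n\le\varepsilon\Gamma$. $\square$

**LEMMA 8.** *There is an absolute constant $K_0$ such that, if $\Gamma-3\,OPT\ge K_0\eta\Phi$, the candidate has expected saving at least $\Omega(\Phi/L^2)-O(\varepsilon L\Phi)$.*

PROOF. Let $y_t$ and $y'_t$ be the loads in Line 6 before and after redistribution. Moving the load through the roots costs at most $\sum(y_t+y'_t)r_t$. The new surcharges are $\sum a_ty'_t$. At most one facility per block is partly filled, so opening costs at most $\sum a_ty'_t+\omega(A)$. By the greedy order, these costs total at most $\sum(2a_t+2r_t)y_t+\omega(A)$. The saving is therefore at least $h(A)-\omega(A)-\varepsilon\Gamma$.

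Put $\omega'=(1+\eta)\omega$ and $\Pi=\sum_{z\in R}(\pi_z-\omega'_z)^+$. By Lemma 7, the saving is at least $\Pi/(1+\eta)-(J+1)\varepsilon\Gamma$.

Let $Y=R\setminus X$. Lemma 7, with $B=R$ and with $B=R\cap X$, gives
$$\Pi\ge h(Y)-\omega'(R)-J\varepsilon\Gamma,\qquad \Pi\ge h(R)-h(Y)-\omega'(R\cap X)-J\varepsilon\Gamma .$$
Condition on $Y$, and add the blocks of $X$ in a fixed order. Each lies in $R$ with probability $\gamma$. By submodularity, its marginal value is then at least what it would be if all its predecessors were present. Thus
$$\mathbb E[h(R)-h(Y)\mid Y]\ge\gamma\big(h(X\cup Y)-h(Y)\big)\ge\gamma\big(h(X)-h(Y)\big).$$
Take expectations, and add $\gamma$ times the first bound on $\Pi$ to the second. The terms $h(Y)$ cancel, leaving
$$(1+\gamma)\,\mathbb E\Pi\ge\gamma\big(h(X)-\omega'(X)-\gamma\omega'_{\rm all}\big)-2J\varepsilon\Gamma .$$
For $\varepsilon\le\eta$, Lemma 6 shows that the expression in parentheses is at least $\Gamma-3\,OPT-O(\eta)\Phi$. This is at least $\eta\Phi$ when $K_0$ is large enough. $\square$

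### 3.2 The Closing Phase

#### 3.2.1 Motivation

Call $s\in S$ *light* if $4\ell_s\le u_s$. The other open facilities cost at most $4\Gamma_2$ in total, so we only try to close light ones.

To close a facility we must move all of its load, and facilities that close simultaneously may compete for the last few units of capacity. We give each of them a private region of the network. Whatever it cannot place there cheaply goes to a shared pool of spare capacity, supplied by similar light facilities. Two sampling rates ensure that, for most facilities, the pool is not much farther away than the boundary of the private region.

#### 3.2.2 The Closing Algorithm

One candidate simply deletes all facilities with load zero. Divide the remaining light facilities into $O(L^3)$ classes, so that within a class each of $f_s$, $\ell_s$ and $a_s$ varies by a factor of at most 2. Each class $\mathcal P$ produces one further candidate, as follows.

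Every member $t$ of $\mathcal P$ reserves $\ell_t$ units of its spare capacity for the pool. The *free capacity* $v_t$ is $u_t-2\ell_t$ for $t\in\mathcal P$, and $u_t-\ell_t$ for every other facility. By lightness,
$$v_t\ge2\ell_t\ge\ell_s\qquad\text{for all }s,t\in\mathcal P. \tag{3}$$
Divide the possible tree distances into $J'=O(L)$ ranges: the value zero, and intervals of ratio $1+\eta$. Set $\gamma_1=\eta/(5J')$ and $\gamma_2=\eta\gamma_1$.

---
**Algorithm 4** Closing Phase for class $\mathcal P$

1. Independently sample $Z\subseteq\mathcal P$ at rate $\gamma_1$ and $A\subseteq\mathcal P$ at rate $\gamma_2$. If $A=\emptyset$, return $S$.
2. If $Z\ne\emptyset$, grow a forest from $Z$ with accuracy $\eta$, and let $R_s$ be the tree distance of $s$. Members of $\mathcal P$ with the same root and the same distance range form a *group*. A group is *usable* if at most a third of its members lie in $A$.
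3. Grow a forest from $A$ with accuracy $\eta$, with tree distances $r_t$.
4. For each $s\in A$, and for each cap $M$ that is zero or a power of two up to $2\max_if_i$, place $\ell_s$ greedily by unit price among:
   - open facilities $t\ne s$ in the tree of $s$, with capacity $v_t$ and price $r_t+a_t$;
   - closed facilities $t$ in that tree with $f_t\le M$, with capacity $u_t$ and price $r_t+2a_t$;
   - the pool, with unlimited capacity and price $(2+\eta)R_s+2a_s$, provided $s$ lies in a usable group.

   Let $\hat e_s$ be the least value of the placement cost plus $M$, or $\infty$ if no placement exists.
5. Close every $s\in A$ with $\hat e_s<f_s$, and open the facilities used by its best placement.
---

#### 3.2.3 Analysis

**LEMMA 9.** *The candidate has saving at least $\sum_{s\in A}(f_s-\hat e_s)^+$.*

PROOF. Each member of $A$ is the root of its own tree. The placements within trees therefore use disjoint facilities, none of them in $A$.

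In a usable group, each member of $A$ can be given two members outside $A$. Their reserves together hold its entire load. They lie within distance $(2+\eta)R_s$, through the common root, and have surcharge at most $2a_s$. Thus all pool demands can be met simultaneously at the stated price.

Finally, the second term $a_t$ in the price pays for every newly opened facility that is full. Each placement opens at most one that is not full, and $M$ pays for it. $\square$

Let $S_0$ be the set of light facilities outside $S^*$. The next lemma shows that they are cheap to close one at a time, on average.

**LEMMA 10.** *Each $s\in S_0$ has a plan that moves its whole load to other facilities and, taken alone, respects the free capacities for its class. Summed over all plans, the distance costs are at most $2(\Gamma_1+C^*)$, the surcharges are at most $\Gamma_2+f(S^*)$, and the costs of newly opened facilities are at most $f(S^*)$.*

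PROOF. Let $b_{st}$ be the weight of the difference paths from $s\in S_0$ to $t\in S^*$. Then
$$\sum_tb_{st}=\ell_s,\qquad\sum_sb_{st}\le u_t-\ell_t,\qquad\sum_{s,t}b_{st}\,d(s,t)\le\Gamma_1+C^* .$$
For each $t$, sort the facilities $s$ with $b_{st}>0$ by increasing $b_{st}$. The last one sends its amount to $t$. Every other $s$ sends its amount to its successor $s'$.

In total, $s$ sends at most $\sum_tb_{s't}=\ell_{s'}\le v_{s'}$ to any one $s'$. It sends at most $\min\{\ell_s,u_t-\ell_t\}$ to any $t\in S^*$, and this is at most $v_t$ by (3).

A move to a successor has distance cost at most $b_{st}d(s,t)+b_{s't}d(s',t)$ and surcharge at most $a_{s'}b_{s't}$. Each $t\in S^*$ appears in at most one plan, where its surcharge is at most $a_tu_t=f_t$. Summing proves the three bounds. $\square$

For $s\in S_0$, let $\mathrm{dist}_s$, $\mathrm{sur}_s$ and $\mathrm{new}_s$ be the three costs of its plan, and put
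$$e_s=(2+\eta)^2(1+\eta)\,\mathrm{dist}_s+\mathrm{sur}_s+3\,\mathrm{new}_s+2a_s\ell_s .$$
Lemma 10 gives $\sum e_s\le(8+O(\eta))(\Gamma_1+C^*)+3\Gamma_2+4f(S^*)$. Also $f(S_0)\ge f(S)-4\Gamma_2-f(S^*)$. Hence
$$\sum_{s\in S_0}(f_s-e_s)\ge f(S)-8\Gamma-8\,OPT-O(\eta)\Phi. \tag{4}$$

**LEMMA 11.** *There is an absolute constant $K_0$ such that, if $f(S)-8\Gamma-8\,OPT\ge K_0\eta\Phi$, the best candidate of the Closing Phase has expected saving $\Omega(\Phi/L^4)$.*

PROOF. Fix a class $\mathcal P$, and put $d(s,\emptyset)=\infty$. Call $s\in A$ *lucky* if both of the following hold:

(i) No other member of $A$ is closer to $s$ than $d(s,Z)$.

(ii) Either $Z=\emptyset$, or the group of $s$ is usable.

We claim that $\hat e_s\le e_s$ for every lucky $s\in S_0$. Consider a facility $t$ used by its plan. If $d(s,t)<d(s,Z)/(2+\eta)$, then by (i) every other root is farther than $(1+\eta)d(s,t)$ from $t$. So $t$ lies in the tree of $s$, with $r_t\le(1+\eta)d(s,t)$, and we keep this part of the plan. Otherwise $Z\neq\emptyset$, and we send this part to the pool at a unit price of at most $(2+\eta)^2(1+\eta)d(s,t)+2a_s$. Let $M$ be the smallest cap that admits all closed facilities in the plan. Then $M\le2\,\mathrm{new}_s$, and the second terms $a_t$ contribute at most $\mathrm{new}_s$. The greedy placement costs no more than this one, which proves the claim.

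Now condition on $s\in A$, and scan the other members of $\mathcal P$ by distance from $s$. Condition (i) fails only if the first one in $A\cup Z$ is not in $Z$. This has probability at most $\gamma_2/\gamma_1=\eta$.

The groups are independent of $A$. If the group of $s$ has size $k\ge6$, it is unusable only if more than $k/6$ other members lie in $A$. By Markov's inequality, this has probability at most $6\gamma_2$. Groups of size at most 5 contain at most $5J'|Z|$ members altogether, and this has expectation $\eta|\mathcal P|$. Therefore
$$\sum_{s\in\mathcal P}\Pr[s\text{ is not lucky}\mid s\in A]\le O(\eta)|\mathcal P| .$$

Opening costs within $\mathcal P$ differ by a factor of at most 2. By Lemma 9, the expected saving of this class is thus at least
$$\gamma_2\Big(\sum_{s\in S_0\cap\mathcal P}(f_s-e_s)^+-O(\eta)f(\mathcal P)\Big).$$
The zero-load candidate saves the full opening cost of its facilities. Sum over all candidates and apply (4). For large enough $K_0$, the expected total is at least $\gamma_2\eta\Phi=\Omega(\Phi/L)$. There are $O(L^3)$ candidates, so the best has expected saving $\Omega(\Phi/L^4)$. $\square$

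### 3.3 Putting the Phases Together

**Theorem 12.** *Fix $\delta>0$. For capacitated facility location on a connected undirected graph, with polynomially bounded integer data and splittable demand, Algorithm 2 computes a $(35+\delta)$-approximation w.h.p. and violates no capacity. It takes $\tilde O(D+\sqrt N)$ rounds in the CONGEST model, or $\tilde O(|E|)$ work and polylogarithmic depth on a PRAM.*

PROOF. The quantities in Lemmas 8 and 11 satisfy
$$9(\Gamma-3\,OPT)+\big(f(S)-8\Gamma-8\,OPT\big)=\Phi-35\,OPT .$$
Suppose $\Phi>(35+\delta/2)\,OPT$. If $\eta$ is small enough in terms of $\delta$, one of the two lemmas applies. Computing the flow of a candidate loses at most a further $\varepsilon$ fraction of its value. With $\varepsilon$ a sufficiently small multiple of $L^{-4}$, the iteration therefore lowers $\Phi$ by $\Omega(\Phi/L^4)$ in expectation. Failures of the subroutines have polynomially small probability and do not affect this bound, since $\Phi$ never increases.

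Consider the variable that equals $\Phi$ while $\Phi>(35+\delta/2)\,OPT$, and equals zero afterwards. It starts at $N^{O(1)}$ or below, and its expectation shrinks by a factor $1-\Omega(L^{-4})$ per iteration. It is always either zero or at least 1. After $O(L^5)$ iterations it is therefore zero w.h.p.

The stored solution is feasible and costs at most $\Phi$. The remaining $\delta/2$ absorbs the initial rounding of the opening costs. The algorithm uses $L^{O(1)}$ steps in all, so the Fact gives the resource bounds. $\square$

**COROLLARY 13.** *On a complete bipartite network, the same guarantee is obtained in polylogarithmically many rounds.*

PROOF. Let the two sides have sizes $m_1\le m_2$. The parallel algorithm runs in polylogarithmic time on an EREW PRAM with $m_1m_2$ processors. Each node on the smaller side simulates $m_2$ processors. Memory cells are distributed among these nodes by an $O(L)$-wise independent hash function.

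In one PRAM step, each such node issues $O(m_2)$ requests and w.h.p. receives $\tilde O(m_2)$. Send each request, and its reply, through a random node of the larger side. By Chernoff bounds, every edge carries $\tilde O(1)$ messages. $\square$

**Theorem 14.** *Let $1\le\rho\le N^{O(1)}$. Any CONGEST algorithm that computes a $\rho$-approximation w.h.p. needs $\tilde\Omega(\sqrt N)$ rounds on some networks of hop-diameter $O(\log N)$, and $\Omega(D)$ rounds on paths. This holds even with one client and two facilities.*

PROOF. Das Sarma et al. [8] proved the following. Deciding, with small constant error, whether given nodes $s$ and $t$ are connected in a marked subgraph requires $\tilde\Omega(\sqrt N)$ rounds on some networks of hop-diameter $O(\log N)$.

We may assume that $\rho$ is an integer. Put $M_1=\rho N+1$ and $M_2=\rho M_1+1$. Give marked edges length 1 and all other edges length $M_2$. Place the client and a facility of cost $M_1$ at $s$, and a facility of cost 1 at $t$. If $s$ and $t$ are connected, then $OPT\le N$, and $s$ must stay closed. Otherwise $OPT\le M_1$, and $s$ must open. So $s$ learns the answer.

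On a path with unit edges and ends $s$ and $t$, use the same data at $s$, and let the cost of $t$ be either 1 or $M_2$. The decision at $s$ must differ in the two cases. $\square$

## 4. CONCLUSIONS

Approximating capacitated facility location within a constant factor reduces to polylogarithmically many aggregation, shortest-path and transshipment computations. Up to polylogarithmic factors, hard capacities therefore add nothing to the worst-case round complexity on general networks. Any family of networks on which these primitives run faster inherits the improvement.

Several questions remain. Our factor of $35+\delta$ is well above the sequential $5+\varepsilon$ of [4], and we have not tried to reduce the large powers of $\log N$. Most of the loss in the factor comes from the Closing Phase. Can the sequential guarantee be matched within the same bounds? Our algorithm also samples in both phases, although the primitives of [23] are deterministic. It would be interesting to know whether this randomness can be removed.
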